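\documentclass[oribibl,envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\CSAT}{\mathrm{CSAT}}
\newcommand{\ISAT}{\mathrm{ISAT}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\pp}{\mathrm{PP}}
\newcommand{\CP}[1]{\mathrm{C}_{#1}\mathrm{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\sloppy

\title{Trichotomy Theorems for Quantified Constraints in the Counting Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hemaspaandra carried Schaefer's dichotomy theorem to every level of the polynomial hierarchy, for the Boolean domain. Bulatov proved a dichotomy for counting solutions over every finite domain, which is a statement about the first level of the counting hierarchy.

We classify all levels of the counting hierarchy over all finite domains. We consider conjunctions of constraints preceded by $k$ quantifiers of the form ``there are at least $t$ assignments to this block of variables,'' with each $t$ given in binary. Every finite set of constraints falls into one of three cases, the same for all $k$: deciding truth is in P, is complete for $\CP{k-1}$, or is complete for $\CP{k}$. Completeness is under polynomial-time Turing reductions. For $k\geq 2$ it holds under many-one reductions if the innermost quantifier may also carry an upper bound.

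The criterion is decidable. The first case is the one in which no prime larger than the size of the domain occurs in a ratio of two nonzero solution counts of the same formula. The second case occurs on four elements but not on two. When the number of blocks is unbounded, each problem is in P or PSPACE-complete.

\noindent{\bf Keywords:}
constraint satisfaction, counting quantifiers, computational complexity, trichotomy, counting hierarchy
\end{abstract}

\section{Introduction}

Schaefer~\cite{sch} showed that every generalized satisfiability problem is in P or NP-complete. We start from two descendants of his theorem. Hemaspaandra~\cite{hem} placed a fixed number of quantifier blocks in front of Schaefer's formulas and obtained a dichotomy at every level of the polynomial hierarchy, with one criterion serving all levels from the second on. Her theorem covers infinitely many classes, but only the Boolean domain. Bulatov~\cite{bul13}, extending Creignou and Hermann~\cite{cre-her}, showed that counting solutions is always in polynomial time or \#P-hard. His theorem covers every finite domain, but only one class. We prove a theorem that has both kinds of generality.

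Let us describe the problem; formal definitions are in Section~\ref{s:prel}. Fix a finite set $\C$ of constraints over a finite domain $D$. An instance of $\CSAT_k(\C)$ is an expression
\[\exists^{\geq t_1}X_1\,\exists^{\geq t_2}X_2\cdots\exists^{\geq t_k}X_k\; S(X_1,\ldots,X_k),\]
where $S$ is a conjunction of applications of $\C$, each $X_j$ is a block of variables, and $\exists^{\geq t}X$ asks for at least $t$ assignments to $X$. The thresholds are written in binary. Thresholds $1$ and $|D|^{|X|}$ give $\exists$ and $\forall$. For unrestricted formulas this is the canonical complete problem for $\CP{k}$, the $k$th level of Wagner's counting hierarchy $\p\subseteq\pp\subseteq\pp^{\pp}\subseteq\cdots$~\cite{wag,tor}.

Bulatov's theorem settles $k=1$ up to Turing reductions. Dyer and Richerby~\cite{dye-ric} made its criterion decidable, and Cai, Chen, and Lu~\cite{ccl} gave the criterion the form we use, called \emph{balance}. Bauland et al.~\cite{bau} classified the problem of counting the models of Boolean constraint formulas with $\exists$ and $\forall$. Martin, Madelaine, and Stacho~\cite{mms} studied counting quantifiers that bind one variable each, mainly on cliques and cycles; see also~\cite{bul-hed,mad-mar}. Akmal and Williams~\cite{akm-wil} showed that, for clauses of bounded width, a single threshold that is a fixed fraction of all assignments can be tested in polynomial time. So it matters that our thresholds are part of the input. We are not aware of a published classification of $\CSAT_k(\C)$ for any $k\geq2$.

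With only $\exists$ and $\forall$, larger domains behave very differently from the Boolean one. Quantified constraint problems can be complete for coNP, DP, $\Theta_2^p$~\cite{zhu-mar}, and $\Pi_2^p$, although each is in $\Pi_2^p$ or PSPACE-complete~\cite{zhu}. We do not classify those problems. We show that once all thresholds are admitted, there are only three behaviors.

Fix some of the variables of a formula and count the solutions that remain. Call $\C$ \emph{smooth} if the ratio of two nonzero counts, for two ways of fixing the same variables, never involves a prime larger than $|D|$. Smooth sets are balanced. For every $k\geq1$, we prove that $\CSAT_k(\C)$ is
\begin{itemize}
\item in P, if $\C$ is smooth;
\item $\CP{k-1}$-complete, if $\C$ is balanced and not smooth;
\item $\CP{k}$-complete, if $\C$ is not balanced.
\end{itemize}
As in Bulatov's theorem, the reductions are polynomial-time Turing reductions. For $k\geq2$ we obtain many-one reductions when the innermost quantifier may bound the count from both sides. Smoothness can be tested in NP. We also prove a P versus PSPACE-complete dichotomy for an unbounded number of blocks.

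These results have two main consequences. First, the tractable side of Bulatov's dichotomy splits at the second level. For two nested equivalence relations on four elements, solutions can be counted in polynomial time, and yet every further quantifier climbs one level of the hierarchy. On the Boolean domain this does not happen, and we get a dichotomy: P for affine constraints and $\CP{k}$-complete for all others. Second, every level receives a large supply of very restricted complete problems. For example, the single constraint $x\rightarrow y$ suffices. The higher levels matter in probabilistic reasoning, where computing the same-decision probability gives a $\pp^{\pp}$-complete problem~\cite{cxd}.

Hardness proofs for counting usually rely on interpolation, which cannot be carried out underneath another quantifier. Moreover, our constraints may be unable to express any hard decision problem, or even a two-element set. We therefore let the \emph{magnitude} of a count enforce all logical conditions. Several ingredients are borrowed. Matrix powers and entrywise powers are used as in Bulatov and Grohe~\cite{bul-gro}. Guessing a count and verifying the guess goes back to Tor\'an~\cite{tor}. Hardness in the middle case begins with subset-sum weights, as for the $K$th largest subset problem~\cite{haa-kie}. Baker's theorem has been used to separate products of fixed integers by Etessami, Stewart, and Yannakakis~\cite{esy}. The decidability proof follows the method of~\cite{dye-ric}. As in~\cite{hem}, we first allow constants and then remove them without adding a quantifier block.

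Section~\ref{s:prel} contains the definitions and the known results that we use. Section~\ref{s:result} proves the classification.

\section{Preliminaries}
\label{s:prel}

Throughout, $D$ is a fixed finite domain of size $q\geq2$. Logarithms are natural, and $x=y\pm\varepsilon$ means $|x-y|\leq\varepsilon$. The \emph{support} of a function is the set where it is nonzero. We write $[\,\cdot\,]$ for the $0/1$ truth value of a condition.

\subsection{Constraints}

\begin{definition}
\begin{enumerate}
\item A \emph{constraint} is a function $C:D^r\to\{0,1\}$. An \emph{application} of $C$ is an expression $C(z_1,\ldots,z_r)$ whose arguments are variables, repetitions allowed. In an application \emph{with constants}, arguments may also be elements of $D$.
\item We identify a set $S(X)$ of applications with the $0/1$-valued function of $X$ defined by their conjunction. A variable of $X$ need not occur in $S$.
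\item A \emph{count function} of $\C$ [with constants] is a function $f(X)=\sum_Y S(X,Y)$, where $S$ is a set of applications of $\C$ [with constants]. Splitting its arguments into two tuples turns it into a \emph{count matrix}.
\end{enumerate}
\end{definition}

Count functions are closed under identifying variables, summing over variables, and multiplication (rename the summed variables apart). To construct a count function means to write down $S$ and $Y$. In particular, $f^b$ can be constructed in polynomial time if $b$ has polynomial magnitude.

\begin{definition}
Let $\C$ be a finite set of constraints.
\begin{itemize}
\item $\C$ is \emph{balanced} if, in every count matrix of $\C$, any two rows whose supports intersect are proportional.
\item $\C$ is \emph{smooth} if, for every count function of $\C$, the ratio of any two nonzero values is a product of integer powers of primes that are at most $q$.
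\item $\C$ is \emph{uniform} if every count function of $\C$ has at most one nonzero value.
\end{itemize}
\end{definition}

\begin{theorem}[\cite{bul13,dye-ric,ccl}]
\label{t:bulatov}
If $\C$ is balanced, the solutions of a set of applications of $\C$ with constants can be counted in polynomial time. Otherwise counting is {\rm \#P}-hard, even without constants.
\end{theorem}

This formulation is from~\cite{ccl}; that constants may be allowed is due to Bulatov and Dalmau~\cite{bul-dal}. We use only the algorithmic half.

\begin{example}
\label{ex}
\begin{enumerate}
\item A balanced set has a Mal'tsev polymorphism~\cite{dye-ric}, so over $\{0,1\}$ it is affine. Affine sets are uniform, since the nonempty fibers of an affine map have equal size. Thus the three properties coincide on the Boolean domain (using Lemma~\ref{l:smooth} below).
\item The equivalence relation $E$ with classes $\{0\},\{1,2\}$ is smooth. A connected component of a formula contributes a constant factor if it has no free variable, and otherwise contributes $0$ or a power of $2$. It is not uniform, because of $\sum_yE(x,y)$.
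\item Let $E$ have classes $\{0\},\{1,2\},\{3\}$ and let $E'$ have classes $\{0,1,2\},\{3\}$. The support of a count function of $\{E,E'\}$ is defined by applications of $E$ and $E'$ to pairs of free variables. On its support, the function is a product of functions of one variable. So $\{E,E'\}$ is balanced. It is not smooth, since $\sum_{y,z}E'(x,y)E(y,z)$ takes the values $5$ and $1$.
\end{enumerate}
\end{example}

\subsection{The Counting Hierarchy and Constraints}

\begin{definition}[\cite{wag,tor}]
$\CP{0}=\p$ and $\CP{k+1}=\pp^{\CP{k}}$.
\end{definition}

Call a language $B$ a \emph{majority} of $B'$ if, for some polynomial $p\geq1$, a string $z$ is in $B$ exactly when $zz'\in B'$ for more than half of all $z'\in\{0,1\}^{p(|z|)}$. Tor\'an~\cite{tor} showed that $\CP{k+1}$ consists of the majorities of languages in $\CP{k}$.

\begin{definition}
Let $\C$ be a finite set of constraints and let $k\geq1$.
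\begin{enumerate}
\item $\CSAT_k(\C)$ asks whether a given expression $\exists^{\geq t_1}X_1\cdots\exists^{\geq t_k}X_k\,S(X_1,\ldots,X_k)$ is true. Here $S$ is a set of applications of $\C$ and the $t_j$ are positive integers in binary.
\item $\ISAT_k(\C)$ is the same problem, except that the innermost quantifier requires the number of assignments to $X_k$ to lie in a given interval $[t_k,t_k']$.
\item $\CSAT_{k,c}(\C)$ and $\ISAT_{k,c}(\C)$ are the versions with constants. $\CSAT(\C)$ is the version of $\CSAT_k(\C)$ in which $k$ is part of the input.
\end{enumerate}
\end{definition}

Since thresholds are positive, a partial assignment that cannot be extended to a solution of $S$ makes the rest of the expression false.

\subsection{Three Classical Theorems}

\begin{theorem}[Baker and Feldman; {\cite[Theorem 3.1]{bak}}]
\label{t:baker}
For positive rationals $\alpha_1,\ldots,\alpha_r$ there is a constant $\kappa$ such that, for all $m\geq2$ and all integers $b_i$ with $|b_i|\leq m$, the sum $\sum_i b_i\log\alpha_i$ is zero or has absolute value at least $m^{-\kappa}$.
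\end{theorem}

\begin{theorem}[Dedekind]
\label{t:dedekind}
Distinct multiplicative maps from a commutative semigroup to $\mathbb{R}$, none identically zero, are linearly independent.
\end{theorem}

\begin{theorem}[Lov\'asz~\cite{lov}; see also~\cite{dye-ric}]
\label{t:lovasz}
Let a finite relational structure have equality among its relations. Two tuples give the same value to every count function of the structure if and only if an automorphism maps one to the other.
\end{theorem}

\section{Trichotomy in the Counting Hierarchy}
\label{s:result}

We first study smooth sets and give the algorithm. We then develop the implementations needed for the lower bounds. The main result is Theorem~\ref{t:main}.

\subsection{Smooth Sets of Constraints}

Call two nonzero vectors $u,v$ of nonnegative integers \emph{similar} if a uniformly chosen nonzero entry of $v$ has the same distribution as a constant multiple of a uniformly chosen nonzero entry of $u$.

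\begin{lemma}
\label{l:power}
Let $\Delta_s=\log(\sum_i v_i^s/\sum_i u_i^s)$ and $\varepsilon_s=\Delta_s-2\Delta_{2s}+\Delta_{3s}$. If $u$ and $v$ are similar, then $\varepsilon_s=0$ for all $s\geq 1$. Otherwise $\varepsilon_s=(1+o(1))\gamma\lambda^s$ for some $\gamma\neq0$ and $0<\lambda<1$.
\end{lemma}

\begin{proof}
Let the largest entry $\beta_u$ of $u$ occur $n_u$ times, and let $\lambda\beta_u$ occur $n_uw_u(\lambda)$ times. Then $\sum_iu_i^s=n_u\beta_u^sP_u(s)$, where $P_u(s)=1+\sum_{0<\lambda<1}w_u(\lambda)\lambda^s$. The factors $n_u\beta_u^s$ and $n_v\beta_v^s$ cancel in $\varepsilon_s$, and the vectors are similar exactly when $w_u=w_v$. If they are not, take the largest $\lambda$ with $\gamma=w_v(\lambda)-w_u(\lambda)\neq0$. Then $\log(P_v(s)/P_u(s))=(1+o(1))\gamma\lambda^s$, and the terms for $2s$ and $3s$ are of smaller order.
\qed
\end{proof}

\begin{lemma}
\label{l:M}
If $\C$ is not balanced, it has a symmetric positive semidefinite count matrix $M$ and a set $\Omega$ of indices with the following properties.
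\begin{enumerate}
\item For $x\in\Omega$, the row $M(x,\cdot)$ has support $\Omega$. These rows are not all proportional.
\item If rows $a,b\in\Omega$ are not proportional, then for some $c\in\{a,b\}$ the vectors $(M(a,y)M(c,y))_y$ and $(M(b,y)M(c,y))_y$ are not similar.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a count matrix $G$ with two rows that overlap and are not proportional. Let $\Omega$ be their connected component in the graph of nonzero entries of $GG^T$, and let $M=(GG^T)^{|\Omega|}$. The diagonal of $GG^T$ is positive on $\Omega$, so the supports are as claimed. The $\Omega\times\Omega$ block of $GG^T$ is symmetric and has rank at least two, hence so does its power.

For the second part, let $U=\log M(a,y)$ and $V=\log M(b,y)$, with $y$ uniform in $\Omega$. Similarity for both choices of $c$ would give $\Var(2U)=\Var(U+V)=\Var(2V)$. Then $\Var(U-V)=2\Var(U)+2\Var(V)-\Var(U+V)=0$, so the rows would be proportional.
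\qed
\end{proof}

\begin{lemma}
\label{l:smooth}
The following are equivalent, and they imply that $\C$ is balanced.
\begin{enumerate}
\item $\C$ is smooth.
\item In every count matrix of $\C$, all nonzero rows are similar.
\item In every count matrix of $\C$ with a single column variable, all nonzero rows are similar.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (1), and apply Lemma~\ref{l:power} to two nonzero rows of a count matrix $G$. Since $\sum_yG(x,y)^s$ is a count function, $\varepsilon_s$ is a combination of logarithms of primes at most $q$ with integer coefficients of magnitude $O(s)$. By Theorem~\ref{t:baker}, it cannot be nonzero and exponentially small. This proves (2), and (3) is a special case.

Assume (3). We prove (1) by induction on the number of summed variables. With none, the function is $0/1$-valued. Let $f(X)=\sum_yg(X,y)$, where $y$ is one variable, and let $f(a),f(b)\neq0$. Let rows $a$ and $b$ of $g$ have $n_a$ and $n_b$ nonzero entries. By similarity,
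\[\frac{f(b)}{f(a)}=\frac{n_b}{n_a}\cdot\frac{\max_yg(b,y)}{\max_yg(a,y)}.\]
We have $n_a,n_b\leq q$, and the induction hypothesis applies to $g$.

Finally, if $\C$ is not balanced, then by Lemma~\ref{l:M} the count matrix $M(x,y)M(x',y)$, with rows indexed by $(x,x')$, violates (2).
\qed
\end{proof}

For smooth sets, a few numbers determine an entire histogram.

\begin{lemma}
\label{l:hist}
Let $\C$ be smooth, and let $f_1,\ldots,f_r$ be count functions of $(X,Y)$ with a common support. Put $g_0=\sum_Yf_1$ and $g_i=\sum_Yf_1f_i$ for $1\leq i\leq r$. Then $g_0,\ldots,g_r$ have a common support. If they all agree at $a$ and $b$, then $(f_1,\ldots,f_r)$ takes each value equally often on the extensions of $a$ and on the extensions of $b$.
\end{lemma}

\begin{proof}
The claim about supports is clear, as is the case $g_0(a)=0$. Otherwise let $\xi_a$ be the random vector $(\log f_i(a,Y))_i$, with $Y$ uniform on the support of $f_1(a,\cdot)$. Define $\xi_b$ likewise. Choose a vector $s$ of positive integers such that the inner product with $s$ is injective on the finitely many values of $\xi_a-\mathbb{E}\xi_a$ and $\xi_b-\mathbb{E}\xi_b$. Rows $a$ and $b$ of $\prod_if_i^{s_i}$ are similar by Lemma~\ref{l:smooth}. So $s\cdot(\xi_a-\mathbb{E}\xi_a)$ and $s\cdot(\xi_b-\mathbb{E}\xi_b)$ have the same distribution. By the choice of $s$, the vector $\xi_b$ is distributed as $\xi_a+\tau$ for a fixed $\tau$.

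It follows that $g_i(b)/g_0(b)=e^{\tau_i}g_i(a)/g_0(a)$, so $\tau=0$. Now $g_0(a)=g_0(b)$ shows that the two supports have the same size.
\qed
\end{proof}

\begin{theorem}
\label{t:alg}
If $\C$ is smooth, then $\CSAT_{k,c}(\C)$ and $\ISAT_{k,c}(\C)$ are in {\rm P} for every fixed $k$.
\end{theorem}

\begin{proof}
Regard the constants as a fixed assignment to an extra block $X_0$. For $j=k,\ldots,0$ we define a list $\sigma_j$ of count functions of $X_0,\ldots,X_j$ with a common support. Its values will determine whether the part of the expression after $X_j$ is true. Let $\sigma_k=(S)$.

Given $\sigma_j$, let $a$ assign $X_0,\ldots,X_{j-1}$ and an initial segment of $X_j$, and let $Y$ be the rest of $X_j$. Let $N(a)$ be the number of assignments to $Y$ that make the part after $X_j$ true. Apply Lemma~\ref{l:hist} to $\sigma_j$ and $Y$, and call $(g_i(a))_i$ the \emph{signature} of $a$. By the lemma, $N(a)$ is determined by $j$, the length of the segment, and the signature. Let $\sigma_{j-1}$ be the list $(g_i)_i$ for the empty segment.

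Each list has at most $k+1$ functions, of size linear in the input size $n$. By Lemma~\ref{l:smooth} and Theorem~\ref{t:bulatov}, signatures can be computed in polynomial time. Each function has only $n^{O(1)}$ values, since the ratio of two nonzero values is a product of primes at most $q$ with exponents of magnitude $O(n)$. So there are polynomially many signatures.

If $Y$ is nonempty, then $N(a)=\sum_{d\in D}N(ad)$. If $Y$ is empty, then $N(a)\in\{0,1\}$ is obtained from the count for block $j+1$, or from $S$ when $j=k$. Run this recursion, storing each result under its position and signature and never recomputing a stored result. This takes polynomial time.
\qed
\end{proof}

\begin{theorem}
\label{t:decide}
Given $D$ and the tables of $\C$, deciding whether $\C$ is balanced, whether it is smooth, and whether it is uniform are problems in {\rm NP}.
\end{theorem}

\begin{proof}
For balance this is known~\cite{dye-ric,ccl}. Add equality to $\C$. A count function of the new set is a count function of the old set with some values replaced by zero, so smoothness and uniformity are unaffected. Both imply balance, which we verify first.

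Let $G$ be a count matrix with a single column variable. By balance, a row of $G$ that is nonzero in column $y$ is proportional to row $y$ of $G^TG$. So by Lemma~\ref{l:smooth}, $\C$ is smooth if and only if the nonzero rows of every $D\times D$ count matrix $f$ are similar. Put $m_s(a)=\sum_yf(a,y)^s$. By Lemma~\ref{l:power}, applied to $f$ and its entrywise powers, this holds if and only if
\begin{equation}
\label{e:id}
m_1(a)\,m_3(a)\,m_2(b)^2=m_1(b)\,m_3(b)\,m_2(a)^2
\end{equation}
for all such $f$ and all $a,b\in D$. For $y\in D^4$, define a pair of elements of $D^8$ by
\[\pi(a,b,y)=\bigl((a,a,a,a,b,b,b,b),\,(y_1,y_2,y_2,y_2,y_3,y_3,y_4,y_4)\bigr).\]
The left side of (\ref{e:id}) is a sum of monomials indexed by $y\in D^4$. The monomial for $y$ is the value at $\pi(a,b,y)$ of the formula for $f$, interpreted in the direct power $(D,\C)^8$. It is multiplicative in $f$. By Theorems~\ref{t:dedekind} and~\ref{t:lovasz}, (\ref{e:id}) holds for all $f$ if and only if there is a permutation $\rho$ of $D^4$ such that, for each $y$, some automorphism of $(D,\C)^8$ maps $\pi(a,b,y)$ to $\pi(b,a,\rho(y))$. These objects can be guessed and checked.

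A balanced set is uniform as soon as each count function of one variable has at most one nonzero value. To see this, use induction on the number of summed variables. Suppose that $g(X,y)$ has one nonzero value. Its support is a union of rectangles $A_i\times B_i$ with disjoint sides. The functions $\sum_Xg(X,y)$ and $\sum_{X,y'}g(X,y)g(X,y')$ show that $|A_i|$ and $|A_i||B_i|$ do not depend on $i$. So $\sum_yg(X,y)$ has one nonzero value. The condition on one variable is the identity $f(a)^2f(b)=f(a)f(b)^2$. By Theorem~\ref{t:lovasz}, it says that for all $a,b$ some automorphism of $(D,\C)^3$ maps $(a,a,b)$ to $(a,b,b)$.
\qed
\end{proof}

\subsection{Encoding Bits}

The first lemma lets one count function keep track of several quantities. Fix a number $r$ and a finite set $\Phi$ of count functions, possibly with constants. An \emph{$m$-product} is a product of at most $m$ applications of members of $\Phi$. An \emph{$m$-number} is a product of at most $m$ factors, each a nonzero value of a member of $\Phi$ or the reciprocal of one. There are $m^{O(1)}$ such numbers.

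\begin{lemma}
\label{l:comb}
Given $m$-products $f_1,\ldots,f_r$ and $L\geq1$, we can construct in time polynomial in $m$ and $L$ a count function $F=\prod_jf_j^{b_j}$, with all $b_j\geq1$, such that the following hold.
\begin{enumerate}
\item For distinct $r$-tuples $v$ of $m$-numbers, the numbers $\log\prod_jv_j^{b_j}$ differ by at least $L$.
\item Let $w(Y)$ be nonnegative integers whose sum over the support of $F$ is less than $e^L$. From the number $\sum_YF(Y)w(Y)$ we can compute in polynomial time, for each $r$-tuple $v$ of $m$-numbers, the sum of $w(Y)$ over all $Y$ with $(f_1(Y),\ldots,f_r(Y))=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{t:baker}, there are constants $\kappa,\kappa'$ such that the logarithms of distinct $m$-numbers differ by at least $(2m)^{-\kappa}$ and at most $\kappa'm$. Put $b_j=b^j$, where $b=\lceil(2m)^\kappa(L+r\kappa'm)\rceil$. If $j$ is the last position in which two tuples differ, the difference in question is at least $b^j(2m)^{-\kappa}-rb^{j-1}\kappa'm\geq L$.

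For the second part, list the numbers $\prod_jv_j^{b_j}$ in decreasing order. By the first part, all entries after a given one together contribute less than that entry to the sum. So repeated division with remainder recovers the coefficients.
\qed
\end{proof}

We call $F$ the \emph{$L$-combination} of $f_1,\ldots,f_r$, and we refer to the second part as \emph{decoding}.

Until Theorem~\ref{t:const}, $\C$ is a fixed set that is not smooth, and count functions may use constants. We choose a set $\Omega$ of tuples over $D$ as follows. If $\C$ is balanced, take a count matrix $G$ with two nonzero rows that are not similar, and let $\Omega$ index its nonzero rows. If $\C$ is not balanced, take $M$ and $\Omega$ from Lemma~\ref{l:M}.

Let $H$ be the set of count functions whose support is exactly $\Omega$. Choose $h_1,\ldots,h_d\in H$ whose logarithms span the same subspace of $\mathbb{R}^\Omega$ as those of all members of $H$. For $x\in\Omega$ put
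\[p_x=(\log h_1(x),\ldots,\log h_d(x)).\]
For every $h\in H$, the number $\log h(x)$ is a linear function of $p_x$. Consider the convex hull of the points $p_x$. The graph of a polytope is connected, so a linear function that is not constant on the hull is not constant on some edge. We apply this to the following function.
\begin{description}
\item[$\C$ is balanced]
Put $m_s(x)=\sum_yG(x,y)^s$, which is in $H$. By Lemma~\ref{l:power}, some function $\log m_s-2\log m_{2s}+\log m_{3s}$ is not constant on $\Omega$.
\item[$\C$ is not balanced]
We have $M(\cdot,c)\in H$ for $c\in\Omega$. Since the rows are not all proportional, some function $\log M(\cdot,c)-\log M(\cdot,c')$ is not constant on $\Omega$.
\end{description}
Fix an edge on which the chosen function is not constant. Let $p_a$ be an endpoint, and let $p_b$ be the nearest other point $p_x$ on the edge. In the balanced case, rows $a$ and $b$ of $G$ are not similar. In the other case, rows $a$ and $b$ of $M$ are not proportional, and we define $G(x,y)=M(x,y)M(c,y)$ with $c$ as in Lemma~\ref{l:M}(2). So in both cases \emph{rows $a$ and $b$ of $G$ are not similar, and $m_s=\sum_yG(\cdot,y)^s$ is in $H$ for all $s\geq1$}.

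If $p_x$ is on the edge, write $p_x=p_a+\theta(x)(p_b-p_a)$. Then $\theta(x)=0$ or $\theta(x)\geq1$. With $\Delta(h)=\log(h(b)/h(a))$, we have
\begin{equation}
\label{e:edge}
\log h(x)=\log h(a)+\theta(x)\Delta(h)\qquad\mbox{for all }h\in H.
\end{equation}

\begin{definition}
Let $T=\Omega\times\Omega$, and call its elements \emph{letters}.
\begin{enumerate}
\item A letter $(x,x')$ \emph{encodes} $0$ if $(p_x,p_{x'})=(p_a,p_b)$, and encodes $1$ if $(p_x,p_{x'})=(p_b,p_a)$. Both bits have the same number $\nu$ of encodings. A string of letters is \emph{legal} if it encodes a string of bits.
\item A string $((x_i,x_i'))_{i\leq n}\in T^n$ is \emph{aligned} if
\begin{equation}
\label{e:aligned}
\prod_{i=1}^n h_j(x_i)h_j(x_i')=(h_j(a)h_j(b))^n\qquad\mbox{for }j=1,\ldots,d.
\end{equation}
\end{enumerate}
\end{definition}

Legal strings are aligned. In an aligned string, the average of the $2n$ points is $(p_a+p_b)/2$. An edge is a face, so all $2n$ points lie on our edge, and their $\theta$-values sum to $n$.

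The failure of smoothness gives us weights of exponential precision.

\begin{lemma}
\label{l:fine}
Given $L\geq 1$ and a rational $\rho$ with $|\rho|\leq L$, we can construct $\omega^+,\omega^-\in H$, and compute their values, such that $\Delta(\omega^+)-\Delta(\omega^-)=\rho\pm2^{-L}$. The time is polynomial in $L$ and the length of $\rho$.
\end{lemma}

\begin{proof}
Let $\varepsilon_s=\Delta(m_sm_{3s})-\Delta(m_{2s}^2)$. By Lemma~\ref{l:power}, there is an $s_0$ such that for $s\geq s_0$ the numbers $\varepsilon_s$ are nonzero, decrease exponentially, and have $|\varepsilon_s/\varepsilon_{s+1}|$ bounded. Start with remainder $\rho$. For $s=s_0,s_0+1,\ldots$, subtract an integer multiple $n_s\varepsilon_s$ that leaves a remainder of absolute value at most $|\varepsilon_s|$. Approximations with $O(L)$ bits suffice to find $n_s$. The first multiplier is $O(L)$ and the others are $O(1)$. After $O(L)$ steps the remainder is at most $2^{-L}$.

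Expand $\sum_sn_s\varepsilon_s$ as an integer combination of the numbers $\Delta(m_s)$. Collect the positive terms in $\omega^+$ and the negative terms in $\omega^-$, and multiply both by $m_1$ so that neither product is empty. Since $m_s$ has size $O(s)$, the result has polynomial size.
\qed
\end{proof}

The count function $\omega(x,x')=\omega^+(x)\omega^-(x')$ has support $T$. It has one value $w_0$ on the encodings of $0$ and one value $w_1$ on the encodings of $1$, and $\log(w_1/w_0)=\rho\pm2^{-L}$. We call it a \emph{weight} for $\rho$.

\begin{lemma}
\label{l:linear}
There is a constant $K\geq2$ with the following property. Let $\ell$ be an affine form in $n$ variables with integer coefficients, whose absolute values (including the constant term) sum to at most $U\geq 1$. Let $\delta$ be a rational with $0<\delta\leq K^{-n-2}/U$. From these data, in binary, we can construct in polynomial time a count function $g$ with support $T^n$ and a rational $c>0$ such that
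\begin{enumerate}
\item $\log(g(X)/c)=\delta\ell(z)\pm\delta/8$ if $X$ encodes $z$;
\item $|\log(g(X)/c)|\geq4\delta U$ if $X\in T^n$ is not legal.
\end{enumerate}
\end{lemma}

\begin{proof}
For aligned $X$, define
\[\Lambda(X)=\sum_{i=1}^nK^{-i}\bigl(\theta(x_i)+\theta(x_i')-1\bigr)+\delta\,\ell(\theta(x_1),\ldots,\theta(x_n)).\]
If $X$ encodes $z$, then $\Lambda(X)=\delta\ell(z)$. If $X$ is aligned and not legal, some term of the first sum is nonzero, because $\theta$ takes no value strictly between $0$ and $1$. The numbers $\theta(x)+\theta(x')-1$ come from a fixed finite set. So for large $K$ the first nonzero term dominates, and the sum has absolute value at least $K^{-n-1}\geq K\delta U$. Taking also $K\geq5+\max\theta$, we get $|\Lambda(X)|\geq5\delta U$.

List the components of the letters as $y_1,\ldots,y_{2n}$, and let $\rho_i$ be the coefficient of $\theta(y_i)$ in $\Lambda$. Let $\omega_i^+,\omega_i^-$ come from Lemma~\ref{l:fine} for $\rho_i$, and put
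\[g_0(X)=\prod_{i=1}^{2n}\Bigl(\omega_i^+(y_i)\prod_{j\neq i}\omega_j^-(y_i)\Bigr).\]
By (\ref{e:edge}), on aligned strings $\log g_0(X)$ equals a constant plus
\[\sum_i\theta(y_i)\bigl(\Delta(\omega_i^+)-\Delta(\omega_i^-)\bigr)+\Bigl(\sum_i\theta(y_i)\Bigr)\Bigl(\sum_j\Delta(\omega_j^-)\Bigr).\]
The last term is constant too, since $\sum_i\theta(y_i)=n$. With enough precision in Lemma~\ref{l:fine}, $\log g_0-\Lambda$ is therefore within $\delta/32$ of a constant. Evaluating at one legal string, we find a rational $c_0$ such that $\log(g_0/c_0)=\Lambda\pm\delta/8$ on all aligned strings.

On $T^n$, the quantity $|\log(g_0/c_0)|$ is at most some $L_0$ of polynomial magnitude. Let $F$ be the $(L_0+1)$-combination of the left sides of (\ref{e:aligned}), and let $c_1$ be its value on aligned strings. Put $g=g_0F$ and $c=c_0c_1$. The claims hold for aligned strings. For all other $X\in T^n$ we have $|\log(g(X)/c)|\geq1\geq4\delta U$.
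\qed
\end{proof}

\subsection{Implementations}

A function of \emph{depth $j$} is one of the form
\[f(W)=\bigl|\{X_1\ |\ \exists^{\geq t_2}X_2\cdots\exists^{\geq t_j}X_j\,S(W,X_1,\ldots,X_j)\}\bigr|.\]
The functions of depth $1$ are the count functions. Let $f$ have depth $j$, let $g$ be a count function, and let $t>0$ be rational. Then $fg$ has depth $j$: add the summed variables of $g$ to $X_1$ and its applications to $S$. Also,
\[\sum_Xg(X)\,[f(W,X)\geq t]\]
has depth $j+1$: the new outer block consists of $X$ and the summed variables of $g$, and the new threshold is $\lceil t\rceil$.

\begin{definition}
An \emph{implementation} of $B\subseteq\{0,1\}^n$ at depth $j$ consists of a depth-$j$ function $f(W,V)$ with support $T^n\times T^{n'}$ and rationals $c>0$ and $0<\delta\leq1$ such that the following hold.
\begin{enumerate}
\item Each point of the support is a \emph{hit}, meaning $|\log(f/c)|\leq\delta/4$, or a \emph{miss}, meaning $|\log(f/c)|\geq3\delta/4$.
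\item The number of $V$ for which $(W,V)$ is a hit is $\nu^{n'}$ if $W$ encodes a member of $B$, and $0$ otherwise.
\end{enumerate}
A language is \emph{implementable at depth $j$} if an implementation of its strings of length $n$ can be constructed in time polynomial in $n$.
\end{definition}

We use a standard translation of a circuit into linear equations over $0/1$ variables. The gate $w=u\wedge v$ becomes $u+v-2w-w'=0$, with $w'$ new. The gate $w=\neg u$ becomes $u+w-1=0$, and the output $w$ gives $w-1=0$. An accepted input extends to exactly one solution, and a rejected input to none. If the equations are $E_i=0$, the system is equivalent to the single equation $\sum_i10^iE_i=0$, and also to $\sum_iE_i^2=0$.

\begin{lemma}
\label{l:P}
If $\C$ is not smooth, every language in {\rm P} is implementable at depth $1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:linear} to $\ell=\sum_i10^iE_i$, with $W$ encoding the input of the circuit and $V$ the other variables. Encodings of solutions are hits. All other strings are misses, since $\ell$ takes integer values.
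\qed
\end{proof}

\begin{lemma}
\label{l:PP}
If $\C$ is not balanced, every language in {\rm PP} is implementable at depth $1$.
\end{lemma}

\begin{proof}
We first enforce a circuit with a large gap. We then use this twice, once to count and once to verify a guess of the count.

\emph{Step 1: a large gap.}
The function $2\log M(x,b)-\log M(x,x)$ is linear in $p_x$, since $M(x,b)$ and $M(x,x)M(x,b)$ are in $H$. By the Cauchy--Schwarz inequality it is at most $\log M(b,b)$. Equality holds at $b$. It fails at $a$, since rows $a$ and $b$ are not proportional. So the function strictly increases with $\theta$ and has already reached its maximum at $\theta=1$. Hence $\theta$ takes only the values $0$ and $1$. Moreover,
\[\gamma=M(a,a)M(b,b)/M(a,b)^2>1.\]
Since $M$ is symmetric and $M(\cdot,y)\in H$ for $y\in\Omega$, the value $M(x,y)$ for points on the edge depends only on $\theta(x)$ and $\theta(y)$.

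In an aligned string of length $n$, the number $u$ of letters with $\theta$-values $(0,0)$ equals the number with $\theta$-values $(1,1)$. Thus $\prod_iM(x_i,x_i')=M(a,b)^n\gamma^u$, and the string is legal if and only if
\begin{equation}
\label{e:legal}
\prod_iM(x_i,x_i')=M(a,b)^n.
\end{equation}

Now let $\mathcal{E}$ be the system of equations of a circuit. Call $z_i$ and $1-z_i$ literals. Using $-z_iz_j=(1-z_i)z_j+(1-z_j)^2-1$ and $z_i=z_i^2$, write $\sum_iE_i^2$ as a sum of $m$ products of two literals, minus an integer $m_0$. Both $m$ and $|m_0|$ have polynomial magnitude. In a legal string, each literal is $\theta(y)$ for a component $y$ of a letter. Let $y^*$ be the other component of that letter. Checking the four cases gives
\[M(y_1,y_2)\,M(y_1^*,a)\,M(y_2^*,a)=M(a,a)M(a,b)^2\,\gamma^{\theta(y_1)\theta(y_2)}.\]
Multiply the left sides over the $m$ terms. A legal string encodes a solution of $\mathcal{E}$ if and only if this product equals $(M(a,a)M(a,b)^2)^m\gamma^{m_0}$.

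Together with (\ref{e:aligned}) and (\ref{e:legal}), we have $d+2$ products that take prescribed values exactly on the encodings of solutions. Let $F_{\mathcal{E}}$ be their $L$-combination, and let $c_{\mathcal{E}}$ be the number that corresponds to the prescribed values. The support of $F_{\mathcal{E}}$ is the set of all strings of letters of the right length. We have $F_{\mathcal{E}}=c_{\mathcal{E}}$ on encodings of solutions, and $|\log(F_{\mathcal{E}}/c_{\mathcal{E}})|\geq L$ on the rest of the support.

\emph{Step 2: counting.}
Let $B$ be a majority of $B'\in\p$, and let $\mathcal{E}$ express $zz'\in B'$. Let $W\in T^n$ stand for $z$, and let $Y\in T^{n_1}$ stand for $z'$ and the other variables of $\mathcal{E}$. With $e^L>|T|^{n_1}$, put
\[Z(W)=\sum_YF_{\mathcal{E}}(W,Y).\]
This count function has support $T^n$. If $W$ encodes $z$, decoding $Z(W)$ yields $\nu^{n_1}|\{z'\ |\ zz'\in B'\}|$. So a polynomial-time test on the number $Z(W)$ decides whether $z\in B$.

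\emph{Step 3: guessing the count.}
Let $U\geq2$ be an integer of polynomial length that bounds $Z$. Put $\delta=1/U$ and $\eta=\delta/16$. Build a circuit with inputs $z$, which it ignores, and $v$. It accepts if $1\leq v\leq U$ and $v$ passes the test. It also computes the bits $\beta_0,\ldots,\beta_l$ of a nonnegative integer $\beta$ with $\eta\beta=\log v\pm\eta$. We may assume that $\eta2^l\leq1+\log U$. Let $\mathcal{E}'$ be its system of equations, and let $V$ stand for all variables other than $z$.

Let $V_i$ be the letter for $\beta_i$, and let $\omega_i$ be a weight for $-\eta2^i$ with error at most $\eta/(l+1)$. Put
\[f(W,V)=F_{\mathcal{E}'}(W,V)\,Z(W)\prod_i\omega_i(V_i),\qquad c=c_{\mathcal{E}'}\prod_i\omega_i(a,b).\]
If $(W,V)$ encodes a solution of $\mathcal{E}'$, then $\log(f/c)=\log Z(W)-\log v\pm2\eta$. This is a hit if $v=Z(W)$. Otherwise it is a miss, since logarithms of distinct integers in $[1,U]$ differ by at least $1/U$.

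The factors other than $F_{\mathcal{E}'}$ contribute an amount of polynomial magnitude to $\log(f/c)$. Choose the gap of $F_{\mathcal{E}'}$ to exceed this amount by $1$. Then all remaining strings are misses. So $W$ has a hit exactly when it encodes some $z\in B$. In that case the hits are the encodings of the unique solution with $v=Z(W)$.
\qed
\end{proof}

The next lemma climbs one level. There are two obstacles. A threshold cannot tell a hit from a miss that is too large. Also, Lemma~\ref{l:linear} works only at an exponentially small scale, so it cannot be combined directly with a count that varies widely.

\begin{lemma}
\label{l:lift}
Let $\C$ be not smooth, let $B'$ be implementable at depth $j$, and let $B$ be a majority of $B'$.
\begin{enumerate}
\item In time polynomial in $n$ we can construct a function $A(W)$ of depth $j+1$ such that, if $W$ encodes $z\in\{0,1\}^n$, a polynomial-time test on the number $A(W)$ decides whether $z\in B$.
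\item $B$ is implementable at depth $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(f,c,\delta)$ implement $B'$ at the length of $zz'$. Write it as $f(W,X)$, where $W\in T^n$ stands for $z$ and $X\in T^{n_1}$ consists of all other letters. If $W$ encodes $z$, the number of $X$ that give a hit is $\nu^{n_1}|\{z'\ |\ zz'\in B'\}|$.

\emph{Step 1: two thresholds in one.}
Let $\sigma=(x,x')$ be a new letter. Take a weight $\omega$ with $\log(w_1/w_0)=-\delta\pm\delta/16$ and a rational $t$ with $\log(t/(cw_0))=-\delta/2\pm\delta/16$. Then $\log(t/(cw_1))=\delta/2\pm\delta/8$. Consider the condition $f(W,X)\omega(\sigma)\geq t$. If $\sigma$ encodes $0$, it holds exactly for the hits and the misses with $f>c$. If $\sigma$ encodes $1$, it holds exactly for the misses with $f>c$.

Let $\mu(\sigma)$ be the $L$-combination of the $2d$ functions $h_i(x),h_i(x')$, where $e^L>|T|^{n_1+1}$. Put
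\[A(W)=\sum_{\sigma,X}\mu(\sigma)\,[f(W,X)\,\omega(\sigma)\geq t].\]
Decoding $A(W)$ gives the number of pairs $(\sigma,X)$ that satisfy the condition with $\sigma$ encoding $0$, and the number with $\sigma$ encoding $1$. Their difference is $\nu$ times the number of hits. This proves the first part. Note that
\[0\leq A(W)\leq U_0,\qquad\mbox{where }U_0=|T|^{n_1}\sum_\sigma\mu(\sigma).\]

\emph{Step 2: shrinking the variation of $A$.}
Fix $h\in H$ that is not constant on $\Omega$. Let its least nonzero value $h_{\min}$ be taken at $n_0<|\Omega|$ points. Choose $s\geq1$ of polynomial magnitude such that $(h(\tau)/h_{\min})^s\geq t$ whenever $h(\tau)>h_{\min}$. For a parameter $m\geq1$, put
\[N(W)=\sum_{\sigma,X,\tau_1,\ldots,\tau_m}\mu(\sigma)\Bigl[f(W,X)\,\omega(\sigma)\prod_{i=1}^mh(\tau_i)^s\geq t\,h_{\min}^{sm}\Bigr].\]
This function has depth $j+1$. Only terms in which all letters lie in $T$ and all $\tau_i$ lie in $\Omega$ can contribute. If every $h(\tau_i)$ equals $h_{\min}$, the condition is that of Step 1. Otherwise it always holds, because $f\omega\geq1$ on its support. So $N$ has support $T^n$, and there
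\[N(W)=n_0^mA(W)+(|\Omega|^m-n_0^m)U_0=c_1\bigl(1+\delta'A(W)\bigr),\]
where $c_1=(|\Omega|^m-n_0^m)U_0$ and $\delta'=n_0^m/c_1$. The number $\delta'$ decreases exponentially in $m$, while $A$ does not depend on $m$.

\emph{Step 3: guessing $A(W)$.}
Build a circuit with inputs $z$, which it ignores, and $v$, which has as many bits as $U_0$. It accepts if $v$ passes the test of the first part. Let $\ell_0=0$ be the single linear equation for this circuit, and put $\ell=3U_0\ell_0-v$. Since $|A(W)-v|<2U_0$, the integer $A(W)+\ell$ is zero exactly when $\ell_0=0$ and $v=A(W)$.

Let $\ell$ have $n_2$ variables, including $z$, and let $U\geq U_0$ bound the sum of the absolute values of its coefficients. Neither number depends on $m$. So we can choose $m$ of polynomial magnitude such that $\delta'\leq K^{-n_2-2}/U$ and $\delta'U^2\leq1/8$. Then $\log(N/c_1)=\delta'A\pm\delta'/8$.

Let $g(W,V)$ and $c_2$ come from Lemma~\ref{l:linear} for $\ell$, $U$, and $\delta'$. Put $f'=Ng$ and $c'=c_1c_2$. On legal strings,
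\[\log(f'/c')=\delta'\bigl(A(W)+\ell\bigr)\pm\delta'/4.\]
On all other strings of letters, $|\log(f'/c')|\geq4\delta'U-\delta'U\geq\delta'$. So the hits are the encodings of solutions of $\ell_0=0$ with $v=A(W)$, and everything else is a miss. Hence $(f',c',\delta')$ implements $B$ at length $n$.
\qed
\end{proof}

\subsection{The Trichotomy With and Without Constants}

\begin{theorem}
\label{t:const}
Let $\C$ be a finite set of constraints that is not smooth, and let $k\geq1$. Let $\mathcal{K}=\CP{k-1}$ if $\C$ is balanced, and $\mathcal{K}=\CP{k}$ otherwise. Then $\CSAT_{k,c}(\C)$ is $\mathcal{K}$-complete under polynomial-time Turing reductions. For $k\geq2$, $\ISAT_{k,c}(\C)$ is $\mathcal{K}$-complete under polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
The innermost condition is in PP for a threshold and in $\p^{\pp}$ for an interval. If $\C$ is balanced, it is in P by Theorem~\ref{t:bulatov}. Each further quantifier is evaluated by a PP machine with the rest of the expression as its oracle. This gives the upper bounds.

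Let $B\in\mathcal{K}$ and $k\geq2$. By Lemmas~\ref{l:P}, \ref{l:PP}, and~\ref{l:lift}(2), $B$ is a majority of a language that is implementable at depth $k-1$. Take $A$ from Lemma~\ref{l:lift}(1), and substitute for $W$ constants that encode the input $z$. We obtain a depth-$k$ function without free variables whose value tells us whether $z\in B$. Binary search on the outermost threshold finds this value with queries to $\CSAT_{k,c}(\C)$. For $k=1$ there is nothing to prove in the balanced case, and in the other case we use $Z$ from Lemma~\ref{l:PP} in place of $A$.

For the many-one reduction, write $z\in B$ as $k-1$ nested majorities, over strings $z_1,\ldots,z_{k-1}$, of a condition $zz_1\cdots z_{k-1}\in B'$. Here $B'\in\p$ if $\C$ is balanced and $B'\in\pp$ otherwise. Let $(f,c,\delta)$ implement $B'$ at depth $1$, with $n'$ auxiliary letters $V$, and substitute constants for the letters of $z$.

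For $i<k$, block $X_i$ consists of the letters for $z_i$ and has threshold $\nu^{|z_i|}(2^{|z_i|-1}+1)$. Add $V$ to $X_{k-1}$ and multiply that threshold by $\nu^{n'}$. Block $X_k$ consists of the summed variables of $f$. Choose its interval of positive integers, by approximating $ce^{-\delta/2}$ and $ce^{\delta/2}$, so that it contains the values of all hits and of no misses. An illegal assignment to any outer block makes the innermost condition false for every extension. So only legal assignments are counted, each bit has $\nu$ encodings, and the expression is true exactly when $z\in B$.
\qed
\end{proof}

In both reductions the set $S$ of applications is satisfiable. Indeed, it is a union of definitions of count functions with separate summed variables, and each of these functions is positive when all its argument tuples lie in $\Omega$.

We now remove the constants. Replace them by a block $X_0$ of $q$ new variables, and let $\iota$ be the assignment that gives each of these its intended value. In general we cannot force $X_0=\iota$, even up to automorphism. The following weaker property suffices. Call an assignment $\alpha$ to $X_0$ \emph{faithful} if $g(\alpha)=g(\iota)$ for every count function $g(X_0)$ without constants such that $g(\iota)\neq0$.

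\begin{lemma}
\label{l:faithful}
Let $S(X_0,\ldots,X_k)$ have no constants, and let $S(\iota,X_1,\ldots,X_k)$ be satisfiable. Bind $X_2,\ldots,X_k$ by threshold or interval quantifiers. Let $N(\alpha)$ be the number of assignments to $X_1$ that make the result true when $X_0=\alpha$. If $\alpha$ is faithful, then $N(\alpha)=N(\iota)$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}_k=\{S\}$, and let $\mathcal{G}_{j-1}$ consist of all nonempty products of functions $\sum_{X_j}g$ with $g\in\mathcal{G}_j$. Each $\mathcal{G}_j$ is a multiplicative semigroup of count functions of $X_0,\ldots,X_j$ with a common support. Call two assignments to these blocks \emph{$j$-equivalent} if all members of $\mathcal{G}_j$ agree on them. The assignments outside the support form one class. The other classes give distinct multiplicative maps from $\mathcal{G}_j$ to the positive reals.

If $u$ and $v$ are $(j-1)$-equivalent, then $\sum_{X_j}g(u,X_j)=\sum_{X_j}g(v,X_j)$ for all $g\in\mathcal{G}_j$. By Theorem~\ref{t:dedekind}, $u$ and $v$ have equally many extensions in each class inside the support, and hence also in the remaining class. By downward induction on $j$, the part of the expression after $X_j$ has the same truth value at $j$-equivalent assignments.

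Every member of $\mathcal{G}_0$ is nonzero at $\iota$, so $\alpha$ and $\iota$ are $0$-equivalent. They therefore have equally many extensions in each $1$-class.
\qed
\end{proof}

\begin{theorem}
\label{t:main}
Let $\C$ be a finite set of constraints over a finite domain, and let $k\geq1$.
\begin{enumerate}
\item If $\C$ is smooth, then $\CSAT_k(\C)$ is in {\rm P}.
\item If $\C$ is balanced and not smooth, then $\CSAT_k(\C)$ is $\CP{k-1}$-complete.
\item If $\C$ is not balanced, then $\CSAT_k(\C)$ is $\CP{k}$-complete.
\end{enumerate}
Completeness is under polynomial-time Turing reductions. For $k\geq2$, the same three statements hold for $\ISAT_k(\C)$ under polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
Theorems~\ref{t:alg} and~\ref{t:const} give the upper bounds. We remove the constants from the two reductions in Theorem~\ref{t:const}.

For each assignment that is not faithful, fix a count function that witnesses this. Let $F(X_0)$ be the $L$-combination of these finitely many functions and the constant function $1$. It uses no constants. An assignment is faithful exactly when all the witnesses take the same values there as at $\iota$. So $F(\alpha)=F(\iota)>0$ if $\alpha$ is faithful. Otherwise $F(\alpha)=0$ or $|\log(F(\alpha)/F(\iota))|\geq L$. Let $\varphi\geq1$ be the number of faithful assignments, which depends only on $\C$.

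The Turing reduction needs the value $N(\iota)$ of a depth-$k$ function. Choose $e^L>q^{q+|X_1|}$. The number $\sum_\alpha F(\alpha)N(\alpha)$ is the value of a depth-$k$ function without constants: put $X_0$ and the summed variables of $F$ into the first block. We find it by binary search. Decoding gives the sum of $N(\alpha)$ over the faithful $\alpha$, which is $\varphi N(\iota)$ by Lemma~\ref{l:faithful}.

In the many-one reduction, we may assume that $t_k'\leq q^{|X_k|}$, and we choose $e^L>q^{|X_k|}$. Put $X_0$ into the first block and multiply $t_1$ by $\varphi$. Add the definition of $F$ to $S$, put its summed variables into the last block, and multiply $t_k$ and $t_k'$ by $F(\iota)$. For faithful $\alpha$ the innermost condition is unchanged. For any other $\alpha$, the innermost count is always less than $F(\iota)$ or greater than $q^{|X_k|}F(\iota)$, so the condition fails. By Lemma~\ref{l:faithful}, the new outermost count is $\varphi N(\iota)$. So truth is preserved.
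\qed
\end{proof}

For $k\geq2$, the three cases lie in different polynomial-time Turing degrees unless the counting hierarchy collapses. By Example~\ref{ex}, all three occur, and the Boolean case takes the following form.

\begin{corollary}
Let $\C$ be a finite set of Boolean constraints and let $k\geq1$. If $\C$ is affine, then $\CSAT_k(\C)$ is in {\rm P}. Otherwise it is $\CP{k}$-complete under polynomial-time Turing reductions.
\end{corollary}

\subsection{An Unbounded Number of Quantifiers}

The degree of the polynomial in Theorem~\ref{t:alg} grows with $k$. When $k$ is part of the input, the border of tractability moves from smooth sets to uniform sets.

\begin{theorem}
\label{t:pspace}
Let $\C$ be a finite set of constraints over a finite domain. If $\C$ is uniform, then $\CSAT(\C)$ is in {\rm P}. Otherwise it is {\rm PSPACE}-complete under polynomial-time many-one reductions.
\end{theorem}

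\begin{proof}
Let $\C$ be uniform, and hence smooth and balanced. Using Theorem~\ref{t:bulatov}, reject if $S$ has no solution, and otherwise find one. Let $Z_j(X_1,\ldots,X_j)$ be the sum of $S$ over the later blocks. It has a single nonzero value $z_j$, which we compute at our solution. Every point in the support of $Z_{j-1}$ has exactly $z_{j-1}/z_j$ extensions in the support of $Z_j$. So the expression is true if and only if $t_j\leq z_{j-1}/z_j$ for all $j$.

The problem is always in PSPACE. If $\C$ is not uniform, take a count function $f(x)$ with at least two nonzero values, and let $m$ be the least. Call a tuple \emph{low} if $f(x)=m$ and \emph{high} if $f(x)>m$. Let there be $n_0$ low tuples and $n_1$ high tuples. We reduce from quantified 3CNF formulas~\cite{sto}.

For each Boolean variable, in order, create a block of two tuples, one for each of its literals. Then, for each clause, apply the definition of $f$ to the tuples of its three literals, and put the summed variables into a new block with threshold $m^3+1$. Finally, apply the definition of $f$ once more to every tuple, in a last block with threshold $1$. These inner blocks are independent of each other. Together they say that all tuples are low or high, and that every clause has a high literal.

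This condition depends only on which tuples are high, and it is monotone in them. Both properties persist under threshold quantifiers. Consider the block of one Boolean variable, with the earlier tuples fixed. Let $\psi_{00},\psi_{01},\psi_{10},\psi_{11}$ be the truth values of the rest of the expression, where $1$ stands for high. The count for this block is
\[n_1^2\psi_{11}+n_0n_1(\psi_{01}+\psi_{10})+n_0^2\psi_{00}.\]
By monotonicity, the threshold $n_1^2+n_0n_1$ expresses $\psi_{01}\vee\psi_{10}$, and the threshold $n_1^2+2n_0n_1$ expresses $\psi_{01}\wedge\psi_{10}$. Use the first for $\exists$ and the second for $\forall$.
\qed
\end{proof}

In particular, for the equivalence relation with classes $\{0\}$ and $\{1,2\}$, the problem is in P for every fixed number of blocks and PSPACE-complete when that number is unbounded.

\end{document}
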